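# Hidden Conflicts in Compact Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two arguments of an abstract argumentation framework (AF) are in implicit conflict if neither attacks the other, yet no extension contains both. The explicit-conflict conjecture asserted that, under stable semantics, such conflicts can always be turned into attacks. It is known to be false, and we ask how far it is from being true. Call a conflict *hidden* if it is implicit in every AF with the same arguments and the same extensions. We prove the following for compact AFs with $n$ arguments. (1) Under stable, preferred, semi-stable and stage semantics, all but $O(n\log n)$ pairs of arguments can be hidden conflicts. (2) For stable and stage semantics, the order $n\log n$ is optimal. (3) For stable semantics, the maximal number of hidden conflicts is $\binom n2-n\log_2 n-\frac n2\log_2\log_2 n+O(n)$. Up to $O(n)$, this is also the maximal number of implicit conflicts, hidden or not.

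## 1 Introduction

Abstract argumentation frameworks (Dung 1995) describe a debate by a directed graph of arguments and attacks. A semantics then selects sets of jointly acceptable arguments, the *extensions*. Baumann et al. (2014) singled out the *compact* AFs, in which every argument belongs to some extension, as candidates for a normal form.

Their study of compact AFs led them to a distinction between attacks and conflicts. In one of their examples, $a$ and $b$ attack each other, $a$ attacks $c$, and $b$ attacks $d$. The stable extensions are $\{a,d\}$ and $\{b,c\}$. Thus $c$ and $d$ are never accepted together, although neither attacks the other. This *implicit conflict* is harmless, since an attack between $c$ and $d$ can be added without changing the extensions. The *explicit-conflict conjecture* stated that, under stable semantics, all implicit conflicts can be removed by a suitable change of the attacks.

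Linsbichler, Spanring, and Woltran (2015) refuted the conjecture. Counterexamples are known for stable, preferred, semi-stable and stage semantics (Baumann et al. 2016), and Spanring (2017) studied the relation between attacks and conflicts in depth. These results are qualitative, and we are not aware of any work on *how many* conflicts may have to stay implicit. A disjoint union of copies of a fixed compact AF has only linearly many conflicts. One might therefore hope that all but a small fraction of the pairs can always be dealt with. This would rescue much of the motivation for the conjecture, which was to spare solvers the work of deducing conflicts.

We call a conflict *hidden* if no AF with the same arguments and extensions makes it explicit. Our contributions are as follows (logarithms are to base 2).

- Under each of the four semantics, every AF without self-attacks embeds into a compact AF with only logarithmically many more arguments, in such a way that its arguments are pairwise in conflict and the extensions force all its attacks and non-attacks. Hence almost all pairs can be hidden conflicts. Under stable semantics, making them explicit can require $n-O(\log n)$ additional arguments.
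- Under stable and stage semantics, every compact AF with $n$ arguments has at least $n\log n+\frac n2\log\log n-O(n)$ pairs that are not implicit conflicts.
- Under stable semantics, the setting of the conjecture, this bound is attained up to $O(n)$ even if only hidden conflicts are counted.

## 2 Preliminaries

An AF is a pair $F=(A,R)$, where $A$ is a finite set of arguments and $R\subseteq A\times A$ is the attack relation. Two arguments are *adjacent* if one attacks the other. A set attacks (is attacked by) an argument if one of its members does (is). The *range* of $S\subseteq A$ consists of $S$ and all arguments attacked by $S$. A set is *conflict-free* if it attacks none of its members, and *admissible* if in addition it attacks all its attackers. A conflict-free set is

- *naive* if it is maximal among the conflict-free sets;
- *stable* ($\mathit{stb}$) if its range is $A$;
- *preferred* ($\mathit{pref}$) if it is maximal among the admissible sets;
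- *stage* ($\mathit{stage}$) if its range is maximal among those of conflict-free sets;
- *semi-stable* ($\mathit{sem}$) if it is admissible and its range is maximal among those of admissible sets.

Maximality refers to inclusion. Throughout, $\sigma\in\{\mathit{stb},\mathit{pref},\mathit{sem},\mathit{stage}\}$, and $\sigma(F)$ is the set of $\sigma$-extensions of $F$. We use the following standard facts (Baroni, Caminada, and Giacomin 2011). We have $\mathit{stb}(F)\subseteq\mathit{sem}(F)\subseteq\mathit{pref}(F)$. Stable and stage extensions are naive. If $\mathit{stb}(F)\ne\emptyset$, then $\mathit{stb}(F)=\mathit{sem}(F)=\mathit{stage}(F)$.

**Definition 1.** $F$ is *$\sigma$-compact* if every argument lies in a $\sigma$-extension. Two distinct arguments are *compatible* if some $\sigma$-extension contains both, and *in conflict* otherwise. A conflict is *implicit* if its two arguments are not adjacent. An AF $G$ is *$\sigma$-equivalent* to $F$ if it has the same arguments and $\sigma(G)=\sigma(F)$.

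If $F$ is $\sigma$-compact and $G$ is $\sigma$-equivalent to it, then $G$ has no self-attacks, and compatible arguments are not adjacent in $G$. We use this constantly.

A *dial* is a set of arguments, called its *positions*, any two of which attack each other.

## 3 Hidden Conflicts

**Definition 2.** A conflict of $F$ is *hidden* under $\sigma$ if it is implicit in every AF that is $\sigma$-equivalent to $F$. We write $i_\sigma(n)$ and $h_\sigma(n)$ for the maximal numbers of implicit and of hidden conflicts in a $\sigma$-compact AF with $n$ arguments.

Clearly $h_\sigma(n)\le i_\sigma(n)\le\binom n2$. Adding an isolated argument to a compact AF preserves compactness and all hidden conflicts. Indeed, the new argument is compatible with all others and so is isolated in every equivalent AF.

Our first result shows that the extensions can prescribe an arbitrary pattern of attacks among arguments that are pairwise in conflict. The proof uses trifferent codes (Körner and Marton 1988) to obtain a cover-free family (Kautz and Singleton 1964).

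**Theorem 1.** *Let $D$ be an AF with $N\ge3$ arguments and no self-attacks. There is an AF $F$ with $N+O(\log N)$ arguments such that, for each $\sigma\in\{\mathit{stb},\mathit{pref},\mathit{sem},\mathit{stage}\}$:*

1. *$F$ is $\sigma$-compact;*
2. *any two arguments of $D$ are in conflict in $F$;*
3. *every AF that is $\sigma$-equivalent to $F$ contains $D$ as an induced subframework.*

*Proof.* Let $L$ be the set of arguments of $D$. Assign to each $a\in L$ a word over $\{0,1,2\}$ of length $\lceil9\log N\rceil$, such that any three words show three different symbols in some coordinate. Random words have this property with positive probability, since $N^3(7/9)^{9\log N}<1$. Writing every coordinate three times gives words $w^a$ of length $t\ge6$.

Put $Q=\{1,\dots,t\}\times\{0,1,2\}$ and $I_a=\{(i,w^a_i)\mid i\le t\}$. Take new arguments $d_1,\dots,d_t$ and let $I_{d_i}$ be the *column* $\{i\}\times\{0,1,2\}$. The members of $L$ and the $d_i$ are the *targets*. For all targets $a,b,c$,

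$$c\notin\{a,b\}\ \Longrightarrow\ I_c\not\subseteq I_a\cup I_b\ \text{ and }\ |I_c\setminus I_a|\ge2. \tag{1}$$

This follows from the choice of the words, because two words differ in at least three coordinates and a column meets each of the other sets in at most one element.

Give each $a\in L$ its own binary name $a_1\dots a_r$, where $r=\lceil\log N\rceil$. The AF $F$ consists of $D$ and the following parts.

- For each triple of repeated coordinates, the three corresponding $d_i$ form a directed cycle.
- Each $x\in Q$ is an argument. It attacks the targets $c$ with $x\in I_c$, and it forms a dial with a new argument $\bar x$.
- For each $j\le r$ there is an *address dial* $\{p_j^0,p_j^1,p_j^*\}$. The position $p_j^*$ attacks all of $L$, and $a\in L$ attacks $p_j^{1-a_j}$.

An *address* contains one position of each address dial. Put $[a]=\{p_j^{a_j}\mid j\le r\}$ for $a\in L$, and let $[d_i]$ be any address. For $Z\subseteq Q$ and an address $P$, let

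$$S(Z,P)=(Q\setminus Z)\cup\{\bar x\mid x\in Z\}\cup P.$$

Call $Z$ *thin* if it contains no $I_c$. The following sets are stable in $F$:

- $S(Z,P)$, if $Z$ is thin;
- $S(Z,[a])\cup\{a\}$, if $I_a\subseteq Z$ and $a$ attacks every other target $c$ with $I_c\subseteq Z$.

By (1), these sets show that $F$ is compact. They also show that $\bar x$ is in conflict only with $x$, and that $x$ is in conflict only with $\bar x$ and the targets it attacks. Every $S(Z,P)$ consists of pairwise compatible arguments.

Since $F$ has stable extensions, all its $\sigma$-extensions are admissible. An admissible set containing $a\in L$ attacks every $p_j^*$ and hence contains $[a]$. This proves the second claim.

For the third claim, let $G$ be $\sigma$-equivalent to $F$. From now on, attacks and ranges refer to $G$ unless stated otherwise. We first prove:

$$x\text{ and }\bar x\text{ attack each other, and }x\text{ attacks every target }b\text{ with }x\in I_b. \tag{2}$$

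For $x\in I_b$ we use the extensions $E=S(I_b\setminus\{x\},[b])$ and $E'=S(I_b,[b])\cup\{b\}$. Note that $E\setminus E'=\{x\}$ and $E'\setminus E=\{\bar x,b\}$.

*Proof of (2) for $\sigma\ne\mathit{stage}$.* Here all extensions are preferred in $G$. Distinct preferred extensions attack each other, since otherwise their union would be admissible. Applied to $S(\emptyset,P)$ and $S(\{x\},P)$, this gives the attacks between $x$ and $\bar x$. Varying $P$ shows in the same way that the address dials are dials of $G$.

Suppose that $x\in I_b$ does not attack $b$. Then $E$ does not attack $b$, so by admissibility $b$ does not attack $E$. Every attacker of $b$ is attacked by $E'$, and not by $\bar x$, which attacks only $x$. Thus $E\cup\{b\}$ is admissible, a contradiction.

*Proof of (2) for $\sigma=\mathit{stage}$.* As $S(\{x\},P)$ is naive, $x$ and $\bar x$ are adjacent. Moreover $\bar x$ attacks $x$, for otherwise $S(\emptyset,P)$ would have a strictly larger range than $S(\{x\},P)$. Let $Z_0$ be the set of those $x$ that do not attack $\bar x$.

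Let $x\in I_b\setminus Z_0$ and suppose that $x$ does not attack $b$. Then $b$ is in the range of $E'$ but not of $E$. So some $c$ is in the range of $E$ but not of $E'$. This $c$ is a target other than $b$, and it is attacked by $x$. The set $Z=I_b\cap I_c$ is thin and contains $x$. The extension $S(Z,[b])$ does not attack $c$, because its members outside $E'$ lie in $I_b\setminus I_c$. Replacing $\bar x$ by $x$ therefore strictly enlarges its range, a contradiction.

It remains to show that $Z_0=\emptyset$. Fix $P$ and let $x\in Z_0$. Then $\bar x$ is in the range of $S(\{x\},P)$ but not of $S(\emptyset,P)$. Since the latter is a stage extension, there is a target $c(x)$ whose only attacker in $Q$ is $x$. The targets $c(x)$ are distinct, and $I_{c(x)}\subseteq Z_0$ by the previous paragraph. So $Z_0$ contains at least $|Z_0|$ sets $I_c$, of which at most $|Z_0|/3$ are columns.

If $Z_0\neq\emptyset$, it thus contains the set of some word. Then $|Z_0|\ge6$, so it contains the sets of three words, and hence the three columns of one of the directed cycles. The arguments $\bar x$ with $x\in Z_0$ are unattacked. Some stage extension has them all in its range and therefore contains them. This extension is stable in $F$ and avoids $Z_0$, so it induces a stable extension of a directed 3-cycle. This is impossible, and (2) follows.

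*Attacks within $L$.* Let $a,b\in L$ be distinct, choose $x\in I_b\setminus I_a$, and put

$$S_b=S(I_b,[a]),\qquad S_{ab}=S(I_a\cup I_b,[a])\cup\{a\},\qquad T=(S_{ab}\setminus\{\bar x\})\cup\{x\}.$$

All three sets are conflict-free in $G$, and $T$ is an extension. In $F$, the argument $b$ attacks $[a]$. Hence $S_b$ is not an extension, and $S_{ab}$ is one iff $a$ attacks $b$ in $F$.

If $[a]$ attacked $b$, then by (1) and (2) the set $S_b$ would have the same range as the extension $S(\emptyset,[a])$. For $\sigma\ne\mathit{stage}$ this range consists of all arguments. So $S_b$ would be an extension in every case. Thus $[a]$ does not attack $b$.

In the same way, if $a$ attacks $b$, then $S_{ab}$ has the same range as $T$ and is an extension. So $a$ attacks $b$ in $F$.

Conversely, let $a$ attack $b$ in $F$, so that $S_{ab}$ is an extension. It suffices to show that $S_{ab}$ attacks $b$, since only $a$ can be responsible for this. For stage semantics, the range of $S_{ab}$ would otherwise be strictly contained in that of $T$. For the other semantics, $S_b\cup\{b\}$ has full range but is not an extension. So $b$ attacks $S_b$, necessarily in $[a]$, and the admissible set $S_{ab}$ attacks $b$. ∎

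Taking $D$ without attacks, and adding $O(\log n)$ isolated arguments if needed, gives the following.

**Corollary 2.** *For all four semantics, $h_\sigma(n)\ge\binom n2-O(n\log n)$.*

Under stable semantics, conflicts can be made explicit if additional, rejected arguments are allowed (Baumann et al. 2016). For the conflicts among the $n$ given arguments, $n$ new ones suffice. Add for each $a$ a self-attacking argument that is attacked by $a$ and by the attackers of $a$, and then turn all conflicts among the old arguments into attacks. The next result shows that this is nearly optimal.

**Proposition 3.** *Let $F$ be the AF constructed in Theorem 1 from $N$ arguments without attacks. Let $G$ have $k$ arguments in addition to those of $F$, and let $\mathit{stb}(G)=\mathit{stb}(F)$. Then at least $N-k$ members of $L$ are pairwise non-adjacent in $G$. In particular, making all conflicts of $F$ explicit requires at least $N-1$ additional arguments.*

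*Proof.* The attacks in (2) and those within the address dials are present in $G$. Indeed, for each of them, one of the stable extensions used above has the attacker as its only member in conflict with the attacked argument.

So if $a\in L$ attacks $b\in L$ in $G$, then $S_{ab}$ has all arguments of $F$ in its range. As it is not stable, it fails to attack some additional argument $z(a,b)$.

Suppose $z(a,b)=z(a',b')$. Then $S_{ab}\cup S_{a'b'}$ contains no stable extension. Put $Z=(I_a\cup I_b)\cap(I_{a'}\cup I_{b'})$. If $\{a,b\}$ and $\{a',b'\}$ are disjoint, the union contains the stable extension $S(Z,[a])$. If they share exactly one element $c$, and $c\in\{a,a'\}$, it contains the stable extension $S(Z,[c])\cup\{c\}$. In all remaining cases $b\in\{a',b'\}$.

Hence all pairs assigned to one additional argument have a common element. Deleting these at most $k$ elements from $L$ leaves no attack. ∎

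## 4 Limits of Hiding

In this section $\sigma\in\{\mathit{stb},\mathit{stage}\}$, and $F=(A,R)$ is $\sigma$-compact with $n$ arguments. Let $\Gamma$ be the graph on $A$ whose edges are the compatible pairs and the adjacent pairs. Its non-edges are exactly the implicit conflicts. Let $m_0$ be the largest integer with $\binom{m_0}{\lfloor m_0/2\rfloor}\le n$. By Stirling's formula, $m_0=\log n+\frac12\log\log n+O(1)$.

We adapt the random-order proof of the set-pair inequality of Bollobás (1965), a method going back to Lubell (1966). The difficulty is that an edge of $\Gamma$ may serve both its endpoints. We therefore first count only the edges that leave a sparse part of $\Gamma$.

**Lemma 4.** *Let $k\ge0$ and $\emptyset\ne U\subseteq T\subseteq A$, where $\Gamma[T]$ has maximum degree less than $2^k$. Then the number of edges between $U$ and $A\setminus T$ is at least*

$$|U|\Big(m_0-3-4k-2\log\frac n{|U|}\Big).$$

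*Proof.* For each $a$, choose an extension $E_a\ni a$, and let $N_a$ be the set of arguments adjacent to $a$ in $F$. Then $E_a\cap N_a=\emptyset$. Since $E_a$ is naive, it meets $N_b$ whenever $b\notin E_a$.

Order $A\setminus T$ uniformly at random. Call $a\in U$ *good* if all of $E_a\setminus T$ precedes all of $N_a\setminus T$. If $a$ has $d_a$ neighbours in $\Gamma$ outside $T$, it is good with probability at least $1/\binom{d_a}{\lfloor d_a/2\rfloor}$.

Let $a\neq b$ be good. Then $E_a\cap N_b$ and $E_b\cap N_a$ cannot both have an element outside $T$, since each of these two elements would precede the other. Say $E_a\cap N_b\subseteq T$. Either $b\in E_a$ or this intersection is non-empty. In both cases $a$ and $b$ have distance at most 2 in $\Gamma[T]$. So at most $1+(2^k-1)^2\le4^k$ arguments are good at a time, and

$$\sum_{a\in U}\binom{d_a}{\lfloor d_a/2\rfloor}^{-1}\le4^k.$$

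Put $\delta_a=\max(m_0-d_a,0)$. The middle binomial coefficient at least doubles when its upper index grows by 2. So $\binom{d_a}{\lfloor d_a/2\rfloor}\le n2^{-(\delta_a-1)/2}$ whenever $\delta_a>0$. Therefore

$$\sum_{a\in U}2^{(\delta_a-1)/2}\le n4^k+|U|\le2n4^k.$$

By convexity, the mean of the $\delta_a$ is at most $3+4k+2\log(n/|U|)$. The claim follows from $d_a\ge m_0-\delta_a$. ∎

**Theorem 5.** *For $\sigma\in\{\mathit{stb},\mathit{stage}\}$,*

$$i_\sigma(n)\le\binom n2-n\log n-\frac n2\log\log n+O(n).$$

*Proof.* Delete the vertices of $\Gamma$ one by one, always choosing one of maximum current degree. Let $U_0$ consist of those deleted with degree 0. For $j\ge1$, let $U_j$ consist of those deleted with degree in $[2^{j-1},2^j)$. The set $T_j=U_0\cup\dots\cup U_j$ is a final segment of the deletion order. Hence $\Gamma[T_j]$ has maximum degree less than $2^j$ and at least $|U_j|\lfloor2^{j-1}\rfloor$ edges.

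Let $k$ be the largest index with $|U_k|\ge2^{-k/2-2}n$. It exists because $\sum_{j\ge0}2^{-j/2-2}<1$. Count the edges inside $T_k$, those leaving $T_k$, and, for each $j>k$, those between $U_j$ and $A\setminus T_j$. These edge sets are disjoint. By Lemma 4, their total size is at least

$$n(m_0-4)+n\big(2^{k/2-3}-4k\big)-2|T_k|\log\frac n{|T_k|}-\sum_{j>k,\ U_j\neq\emptyset}|U_j|\Big(4j+2\log\frac n{|U_j|}\Big).$$

The quantity $2^{k/2-3}-4k$ is bounded below by an absolute constant, and $|T_k|\log(n/|T_k|)\le n$. The sum is $O(n)$, since $|U_j|<2^{-j/2-2}n$ for $j>k$ and $u\log(1/u)$ is increasing on $(0,1/4]$. So $\Gamma$ has at least $nm_0-O(n)$ edges. ∎

With Corollary 2, this gives $h_\sigma(n)=\binom n2-\Theta(n\log n)$ for stable and stage semantics.

## 5 Capabilities of Stable Semantics

Theorem 5 concerns a single framework and takes no account of equivalent ones. For stable semantics it is nevertheless sharp for hidden conflicts.

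**Theorem 6.** *Both $h_{\mathit{stb}}(n)$ and $i_{\mathit{stb}}(n)$ are equal to*

$$\binom n2-n\log n-\frac n2\log\log n+O(n).$$

In Theorem 1, the auxiliary arguments that hide the conflicts within $L$ are themselves compatible with, or adjacent to, too many members of $L$. We now have to hide the conflicts with the auxiliary arguments as well. This is done inductively: one auxiliary argument whose conflicts are known to be hidden is used to hide those of the next.

### 5.1 The Construction

Let $n$ be large, $p=\lfloor\sqrt n\rfloor$ and $p'=p-300$. Let $m$ be the least multiple of 6 with $\binom m{m/2}\ge n$, so that $m=\log n+\frac12\log\log n+O(1)$. The AF $F$ has exactly the attacks described below.

**Leaves and base.** The *leaves* are the pairs $a=(a_1,a_2)$ with $0\le a_1<p$ and $0\le a_2<p'$. They form the set $L$. The *base* $B$ has $m$ arguments. Choose distinct sets $B_a\subseteq B$ of size $m/2$ for $a\in L$, and let every member of $B\setminus B_a$ attack $a$.

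Next we define three kinds of *blocks*. A *state* of a block is a stable extension of the subframework it induces.

**Selectors.** A selector is a dial with positions indexed by $\mathbb Z_M$. The number $M$ is fixed below.

**Cores.** Split $B$ into equal parts $B^1,B^2,B^3$. The arguments of a core are the triples $(i,Y\cap B^i,w(Y))$, where $i\in\{1,2,3\}$, $Y\subseteq B$ has size $m/2$, and $w(Y)=(|Y\cap B^1|,|Y\cap B^2|,|Y\cap B^3|)$. Two distinct triples attack each other if their first entries agree or their third entries differ. The triple $(i,Z,w)$ also attacks all of $B^i\setminus Z$.

A core has $O(m^22^{m/3})=o(p)$ arguments. Each state has three members and leaves exactly $m/2$ members of $B$ unattacked. Every subset of $B$ of that size arises from exactly one state.

**Filters.** Let $q=\lceil\sqrt p\rceil$. Writing both coordinates of a leaf $c$ with two digits in base $q$ gives four digits $c[1],\dots,c[4]$. A filter has the following parts.

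- There are four dials, whose positions are the possible values of the coordinates $a_1,a_2,b_1,b_2$ of two leaves $a,b$. Each of these positions attacks all of $B$.
- For $i,i'\in\{1,2,3,4\}$ and digits $u,u'$ there is a *gate*. It is attacked by the positions that specify $a[i]=u$ and by those that specify $b[i']=u'$. It attacks every leaf $c$ with $c[i]=u$ and $c[i']=u'$.
- A fifth dial has a position $o_{j,u}$ for each $j\in\{1,2\}$ and each value $u$ of the $j$-th coordinate, and one more position $o_*$. The position $o_{j,u}$ is attacked by the positions of the $b_j$-dial other than $u$, and by the leaves $c$ with $c_j=u$. The position $o_*$ attacks all leaves.

A filter has at most $23p$ arguments. A state consists of the four positions for a pair $(a,b)\in L^2$, the gates with $a[i]\ne u$ and $b[i']\ne u'$, and one of $o_{1,b_1},o_{2,b_2},o_*$. We write $\varphi(a,b,j)$ for the state for $(a,b)$ that contains $o_{j,b_j}$. Filters have two properties.

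**(F1)** The state $\varphi(a,b,j)$ attacks exactly the leaves other than $a$ and $b$. A leaf $c$ attacks it iff $c_j=b_j$.

Indeed, no gate in the state attacks $a$ or $b$. For any other leaf $c$, choose $i,i'$ with $c[i]\ne a[i]$ and $c[i']\ne b[i']$. The gate for these two digits of $c$ is in the state.

**(F2)** An argument of a filter that does not attack the leaf $c$ lies in a state that does not attack $c$.

For a position of an $a$-dial, take $b=c$. For a position of a $b$-dial or for $o_{j,u}$, take $a=c$. For a gate with $c[i]\ne u$, take $a=c$ and any $b$ with $b[i']\ne u'$, which is possible since every digit takes at least two values. The case $c[i']\neq u'$ is symmetric.

In all three kinds of blocks, every argument lies in some state.

**Sides.** There are three *sides*, indexed by $s\in\mathbb Z_3$. Side $s$ consists of two selectors $K_s,K'_s$, a core $C_s$ and two filters $\Phi_s,\Phi'_s$. The arguments of these 15 blocks are the *hubs*. We write $k_i$ and $k'_i$ for the positions of $K_s$ and $K'_s$ when $s$ is clear. We write $C_s(a)$ for the state of $C_s$ that leaves $B_a$ unattacked.

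For each block $X$, fix a surjection $i\mapsto x_i$ from $\mathbb Z_M$ onto $X$, using the given indexing for selectors. If $X$ is on side $s+1$, then $k_i\in K_s$ and $k'_i\in K'_s$ attack all of $X\setminus\{x_{i+1}\}$.

**Controls.** For each block $X$ there is a *switch* $\rho_X$, which attacks all of $X\cup L$. For each $s$ there is a switch $\omega_s$, which attacks all hubs outside $C_s$. Every switch forms a dial with its own *partner*, written $\bar\rho_X$ or $\bar\omega_s$.

Finally, there is one dial of *modes*. Each mode attacks all hubs except those it spares. In the table, $s$ ranges over $\mathbb Z_3$ and $X$ over the blocks of side $s+1$.

| Mode | Spared hubs | Further attacks |
|---|---|---|
| $\gamma_s$ | $C_s$ and $k_0\in K_s$ | none |
| $\lambda_s$ | $C_s,\ \Phi_s$ | none |
| $\tau_s$ | all of side $s$ | every leaf attacks $\tau_s$ |
| $\mu_X$ | $C_s,\ K_s,\ X$ | every member of $X$ attacks $\mu_X$ |
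| $\nu_X$ | $K_s,\ K'_s,\ X$ | $\nu_X$ attacks all of $B\cup L$ |

Switches, partners and modes are the *controls*. Their number is constant.

We have $300p\le n-|L|\le302p$, while base, cores, filters and controls use at most $139p$ arguments. Choose $M$ as large as possible such that $F$ has at most $n$ arguments. Then $M\ge23p$, so the surjections exist, and $F$ has at least $n-5$ arguments.

### 5.2 The Stable Extensions

Let $\mu$ be a mode, $W$ a set of switches and $H$ a set of hubs. We write $\langle\mu;W;H\rangle$ for the set consisting of $\mu$, $W$, the partners of all other switches, $H$, and the members of $B$ that none of these attack. By inspection, the following sets are stable:

- **(E1)** $\langle\mu;W;\emptyset\rangle$, for any mode $\mu$, if $W$ omits at most one switch;
- **(E2)** $\langle\tau_s;\{\rho_X\};H\rangle$, for any block $X$, if $H$ consists of one state of each block of side $s$ other than $X$;
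- **(E3)** $\langle\gamma_s;\emptyset;C_s(a)\cup\{k_0\}\rangle\cup\{a\}$, for $a\in L$;
- **(E4)** $\langle\mu;\{\omega_s\};C_s(a)\rangle\cup\{a\}$, for $a\in L$, if $\mu=\lambda_s$ or $\mu=\mu_X$ with $X$ on side $s+1$.

These sets show that $F$ is compact. They also give the following compatibilities.

- **(C1)** $\rho_X$ is compatible with every other argument outside $X\cup L\cup\{\bar\rho_X\}$, by (E1) and (E2).
- **(C2)** A partner is in conflict only with its switch, by (E1)–(E3).
- **(C3)** Every leaf is compatible with each $\omega_s$, $\lambda_s$, $\mu_X$ and $k_0\in K_s$, by (E3) and (E4).

**Lemma 7.** *A stable extension that contains a leaf contains no second leaf and no argument of a filter. There are $O(n)$ compatible pairs consisting of a leaf and a hub.*

*Proof.* Let $E$ be stable and let $a\in E$ be a leaf. Then $E$ contains no switch $\rho_X$. It contains exactly one mode, because $\gamma_0$ is attacked only by modes. This mode is $\gamma_s$, $\lambda_s$, or $\mu_X$ with $X$ on side $s+1$, for some $s$. In the last case $E\cap X=\emptyset$.

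Suppose that $E$ meets a filter. Then the mode is $\lambda_s$, the filter is $\Phi_s$, and $E$ contains no switch. The only members of $E$ that attack $\Phi_s$ from outside are leaves, and they attack only the fifth dial. So $E$ contains the four positions for some pair $(a',b)$ and exactly the corresponding gates. In particular $E\cap B=\emptyset$. Also $o_*\notin E$, as $a\in E$. Thus $E$ does not attack $b$, and so $b\in E$. Now every $o_{j,u}$ is attacked by $b$ or by a position in $E$ of a $b$-dial. Hence $E$ avoids the fifth dial and does not attack $o_*$, a contradiction.

It follows that only members of $E\cap C_s$ attack $B$. This intersection is a state of $C_s$, unless a switch in $E$ attacks the whole core. In that case we would have $B\subseteq E$, which excludes $a$. So $|E\cap B|=m/2$, and $a\in E$ forces $E\cap B=B_a$. Therefore $a$ is the only leaf in $E$, and $E\cap C_s=C_s(a)$.

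Any further hub in $E$ is $k_0$ in mode $\gamma_s$, or some $k_i\in K_s$ in mode $\mu_X$. In the latter case $E$ contains no switch, and only $a$ can attack $x_{i+1}$. A hub is attacked by at most $p$ leaves. So this case contributes $O(Mp)=O(n)$ pairs. ∎

### 5.3 The Equivalent Frameworks

Fix an AF $G$ that is $\mathit{stb}$-equivalent to $F$. The word "stable" is then unambiguous, and the notation $\langle\mu;W;H\rangle$ keeps its meaning from $F$.

**Lemma 8.** *Let $S=\langle\mu;\emptyset;H\rangle$, and suppose that $\langle\mu;\{\rho_X\};H\rangle$ is stable. Then, in $G$, the set $S$ is conflict-free and has every argument outside $X\cup L$ in its range.*

*Proof.* The set $S$ arises from the given stable extension by replacing $\rho_X$ with $\bar\rho_X$. By (C2) it is conflict-free. By (C1), the only argument outside $X\cup L$ that could be lost from the range is $\rho_X$. Now consider an extension (E1) that omits $\rho_X$. It attacks $\rho_X$ in $G$, and by (C1) it does so through $\bar\rho_X$. ∎

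A *probe* is a set $\langle\mu;\emptyset;H\rangle$, where $\mu$ is some $\tau_s$ or $\lambda_s$, and $H$ consists of one state of each block spared by $\mu$. Lemma 8 applies to a probe with any block $X$ outside side $s$. Using two such blocks, we see that in $G$ every probe is conflict-free and has all non-leaves in its range. Probes contain no member of $B\cup L$.

The next proof is a fooling-set argument, as in communication complexity. There are as many separate exclusions to perform as there are leaves, so every leaf is needed for exactly one of them.

**Lemma 9.** *For each $s$ there is a permutation $\pi_s$ of $L$ such that, for all $b\in L$:*

1. *a hub of side $s$ attacks $\pi_s(b)$ in $G$ only if it attacks $b$ in $F$;*
2. *a state of $\Phi_s$ that attacks $b$ in $F$ attacks $\pi_s(b)$ in $G$.*

*Proof.* We consider probes with mode $\tau_s$. Such a probe is stable iff its two filter states together attack all leaves in $F$. Call it a *$b$-probe* if $b$ is the only leaf that it does not attack in $F$. A $b$-probe $S$ is not stable, so the set $\Delta(S)$ of leaves that it does not attack in $G$ is non-empty. For each $b$, fix a $b$-probe $S_b$ with both filters in state $\varphi(b,b,1)$.

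Let $S$ be any $b$-probe and let $c\ne b$. One of the two filter states of $S$ attacks $c$ in $F$. Replacing the other by $\varphi(c,c,1)$ gives a stable probe contained in $S\cup S_c$. This probe attacks all leaves in $G$, so $\Delta(S)\cap\Delta(S_c)=\emptyset$.

In particular, the $|L|$ non-empty sets $\Delta(S_b)\subseteq L$ are pairwise disjoint. Hence $\Delta(S_b)=\{\pi_s(b)\}$ for a permutation $\pi_s$. It then follows that $\Delta(S)=\{\pi_s(b)\}$ for every $b$-probe $S$.

A hub of side $s$ that does not attack $b$ in $F$ lies in some $b$-probe. For selectors and cores this is clear. For a filter, use (F2) and put the other filter in state $\varphi(b,b,1)$. This proves the first claim.

For the second claim, replace the state of $\Phi_s$ in $S_b$ by the given one. The result is stable, so it attacks $\pi_s(b)$ in $G$, whereas $S_b$ does not. ∎

In particular, no position of a selector attacks a leaf in $G$. We can now carry out the induction announced above.

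**Lemma 10.** *A leaf attacks a hub in $G$ only if it does so in $F$.*

*Proof.* Let $X$ be a block of side $s+1$. We first show that $k_i\in K_s$ attacks every $x\in X\setminus\{x_{i+1}\}$ in $G$. Write $x=x_{j+1}$. Both

$$\langle\nu_X;\emptyset;\{k_i,k'_j\}\rangle\quad\text{and}\quad\langle\nu_X;\emptyset;\{k_j,k'_j,x\}\rangle$$

are stable. The first attacks $x$ in $G$. The second shows that all members of the first, except $k_i$, are compatible with $x$.

We now prove the following by induction on $i=0,\dots,M-1$, for all blocks $X$ simultaneously: a leaf $a$ that does not attack $x_{i+1}$ in $F$ does not attack it in $G$.

Let $X$ be on side $s+1$. In $G$, the position $k_i\in K_s$ does not attack $a$, by Lemma 9. Nor does $a$ attack $k_i$. For $i=0$ this follows from (C3), and for $i>0$ it is the induction hypothesis for the block $K_s$. Put

$$S=\langle\mu_X;\emptyset;C_s(a)\cup\{k_i\}\rangle\cup\{a\}.$$

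The set $\langle\mu_X;\{\rho_X\};C_s(a)\cup\{k_i\}\rangle$ is stable. So by Lemma 8, $S\setminus\{a\}$ is conflict-free in $G$ and has all arguments outside $X\cup L$ in its range.

Let $E$ be the extension (E4) for $\mu_X$ and $a$. Since $S\setminus E=\{k_i,\bar\omega_s\}$, the leaf $a$ is adjacent in $G$ to no member of $S$. So $S$ is conflict-free in $G$. Since $E\setminus S=\{\omega_s\}$, (C3) shows that $S$ attacks all other leaves in $G$. By the first paragraph, it also attacks all of $X\setminus\{x_{i+1}\}$.

Thus the range of $S$ in $G$ contains every argument except possibly $x_{i+1}$. But $S$ is not stable, because in $F$ it does not attack $x_{i+1}$. Hence $a$ does not attack $x_{i+1}$ in $G$. ∎

**Lemma 11.** *Each $\pi_s$ is the identity, and no leaf attacks a leaf in $G$.*

*Proof.* Let $S$ be a probe with mode $\lambda_s$ and filter state $\varphi(a,b,j)$. By (C2) and (C3), its controls are adjacent to no leaf in $G$. By (F1) and Lemma 9, its range in $G$ therefore omits exactly $\pi_s(a)$ and $\pi_s(b)$. By (F1) and Lemma 10, a leaf $c$ attacks $S$ in $G$ only if $c_j=b_j$. By Lemma 7, no set $S\cup\{c\}$ with $c\in L$ is stable.

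First take $a=b$ and $c=\pi_s(b)$. Then $S\cup\{c\}$ has full range in $G$, so it is not conflict-free. Hence $c$ attacks $S$, and $c_j=b_j$. This holds for $j=1,2$, so $\pi_s(b)=b$.

Now let $a\ne b$ and choose $j$ with $a_j\ne b_j$. In $G$, the set $S\cup\{a\}$ is conflict-free and has every argument except possibly $b$ in its range. As it is not stable, $a$ does not attack $b$. ∎

*Proof of Theorem 6.* By Lemmas 7 and 11, any two leaves form a hidden conflict. By Lemmas 9–11, so do a leaf and a hub, unless they are compatible or adjacent in $F$. There are $O(n)$ such exceptions, by Lemma 7 and because a leaf is adjacent to only $O(1)$ hubs.

The remaining pairs are $O(n)$ pairs of non-leaves, $O(n)$ pairs of a leaf and a control, and at most $nm$ pairs of a leaf and a member of $B$. Adding at most five isolated arguments, we obtain

$$h_{\mathit{stb}}(n)\ge\binom n2-nm-O(n).$$

Theorem 5 and $h_{\mathit{stb}}(n)\le i_{\mathit{stb}}(n)$ complete the proof. ∎

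## 6 Discussion

We have measured how far the explicit-conflict conjecture is from being true for compact AFs. Under all four semantics, almost every pair of arguments can be a conflict that no equivalent AF expresses by an attack. Under stable semantics, the freedom to rewrite the whole attack relation lowers the worst-case number of implicit conflicts by only $O(n)$. Allowing rejected arguments removes the obstacle, but may nearly double the number of arguments. So the two aims behind the proposed normal form, few arguments and explicit conflicts, can be far apart.

The lower-order terms remain open for the other semantics. For stage semantics we know that $\binom n2-h_{\mathit{stage}}(n)$ has order $n\log n$, but we have not determined the constant. For preferred and semi-stable semantics we have only shown that this difference is $O(n\log n)$. Their extensions need not be naive, so the argument of Section 4 does not apply, and they may be able to hide still more conflicts.
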